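# Bound the Cost of the Lasso Computation by Its Statistical Error via a Homotopic Approach

Claude

*Autonomous unpublished manuscript*

## Abstract

Homotopy methods solve the Lasso in $O(\log(1/\epsilon))$ passes over the data when the model matrix has a restricted isometry property. We prove that under Gaussian noise no condition on the model matrix is needed. Our algorithm, *sketched homotopy regression* (SHORE), compresses the matrix once to about $D$ rows and then halves its error bound in every pass. Here $D$ is a statistical quantity whose mean is at most a constant times one plus the normalized prediction risk plus the degrees of freedom. The theorem holds for every model matrix and every closed convex penalty that is minimized at zero and has bounded sublevel sets. Its key step is that the noise makes the sublevel sets of the objective effectively $D$-dimensional, even far below the statistical precision.

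For the Lasso, $D$ exceeds the normalized prediction error by at most a logarithmic factor. The running time is $\widetilde O(np+D^{2.5})$, and an early-stopped homotopy finds the exact support of a solution. We also show that order $D$ matrix–vector products can be necessary.

## 1 Introduction

The Lasso [21] is often applied to strongly correlated covariates, yet its fast convergence guarantees exclude strong correlation. Zhao and Huo [25] sought a homotopy whose cost is polylogarithmic in $1/\epsilon$ without such assumptions. Their algorithm, HOSKY, has this cost during a warm-up stage, in which the homotopy parameter stays above a constant $\tau$. They asked whether this restriction can be relaxed, and whether the support can be recovered without strong conditions on the model matrix. We answer both questions in their statistical model, using a different homotopy.

Section 1.1 states the problem and Section 1.2 the measures of cost. Section 1.3 reviews earlier work, and Section 1.4 describes our results.

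### 1.1 Problem Formulation

We observe a deterministic matrix $X\in\mathbb R^{n\times p}$ and a response

$$y=\mu+w,\qquad w\sim N(0,\sigma^2I_n).$$

The mean $\mu$ is arbitrary; in the linear model it equals $X\beta^*$. The task is to minimize

$$F(\beta)=\frac1{2n}\|y-X\beta\|^2+\lambda P(\beta),\qquad \lambda>0,$$

where $\|\cdot\|$ is the Euclidean norm. The penalty $P:\mathbb R^p\to[0,\infty]$ is closed and convex, satisfies $P(0)=0$, and has bounded sublevel sets. The Lasso is the case $P=\|\cdot\|_1$. The group Lasso, the elastic net, the nuclear norm and norm constraints are also covered.

Let $\widehat\beta$ be a minimizer. The fit $X\widehat\beta$ is unique, and we define

$$D=\frac{\|X\widehat\beta-\mu\|^2+\langle w,\,X\widehat\beta-\mu\rangle_+}{\sigma^2}.\tag{1}$$

The first term is the normalized prediction error. The second, without the positive part, has mean $\mathrm{df}=\mathbb E\langle w,X\widehat\beta\rangle/\sigma^2$, the degrees of freedom of the fit.

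### 1.2 Criteria to Measure Computational Efficiency

**Criterion 1.1.** A point $\beta$ has precision $\epsilon$ if $F(\beta)-F(\widehat\beta)\le\epsilon$. We count three costs of finding one: *passes* over the rows of $X$, *products* of $X$ or $X'$ with a vector, and *arithmetic operations*.

The letter $C$ denotes absolute constants. The notation $\widetilde O$ hides factors polylogarithmic in $n$, $p$, $1/\epsilon$, the inverse failure probability, $\max_{ij}|X_{ij}|$, $\|y\|$, $\lambda^{\pm1}$ and $\sigma^{\pm1}$.

### 1.3 Literature Review

The first group of algorithms uses gradients. FISTA [3] needs $O(\epsilon^{-1/2})$ passes, and Ouyang [15] recently obtained $O(\epsilon^{-1/3})$ iterations over the $\ell_1$ ball. Proximal gradient descent converges linearly on each Lasso instance, but at a rate governed by a Hoffman constant that can be arbitrarily bad [9].

The second group uses a homotopy. Exact path following can take exponentially many steps [14]. Xiao and Zhang [23] reach precision $\epsilon$ in $O(\log(1/\epsilon))$ passes under restricted eigenvalue conditions; see [1] for related results down to the statistical precision. HOSKY [25] avoids these conditions. However, its bound on the condition number grows like $\tau^{-3}$, and $\tau$ must shrink with $\epsilon$.

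The third group consists of interior point methods. They need no conditions on $X$. For $n\le p$ they cost $\widetilde O(np+n^{2.5})$ operations through [5], or roughly a $p\times p$ matrix multiplication [11].

The fourth group uses sketching and is closest to our work. The iterative Hessian sketch of Pilanci and Wainwright [17] solves constrained least squares at a linear rate. Its sketch size is the squared Gaussian width of a tangent cone at the solution, which they bound for the Lasso through restricted eigenvalues. For ridge regression, a sketch of about $\mathrm{df}$ rows suffices for every $X$ [2, 10], by arguments that rely on the penalty being quadratic. The one-pass Lasso sketch of [13] needs no restricted eigenvalues, but its size is polynomial in $1/\epsilon$.

### 1.4 Our Motivation and Contribution

The analyses above treat $y$ as a fixed vector, or use only that the noise is small. We use that it has a density. If the objective were flat in many directions near its minimum, the fit would react strongly to perturbations of $y$. A Gaussian change of variables shows that this is unlikely unless $D$ is large.

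This leads to four results.

1. For every $X$ and $P$, a sketch with about $D$ rows gives linear convergence with ratio $1/2$ (Theorem 3.4). The method uses $O(D+\log(1/\epsilon))$ products, up to logarithmic terms specified there.
2. The Lasso can be solved in $\widetilde O(np+D^{2.5})$ operations (Corollary 4.2). With normalized columns, the standard $\lambda$, $p\ge n$ and $\|\beta^*\|_1\le\sigma n^{0.3}$, this is $\widetilde O(np)$ whatever the correlations are.
3. After $\widetilde O(1+D)$ outer-loops, the signed support is that of an exact Lasso solution (Proposition 5.1).
4. The linear dependence of the number of products on $D$ cannot be improved (Proposition 5.2).

| Method | Requirement | Operations for the Lasso |
|---|---|---|
| FISTA [3] | none | $O(np/\sqrt\epsilon)$ |
| HOSKY [25] | $\epsilon$ bounded below | $O(p^2\log^2(1/\epsilon))$ |
| Xiao and Zhang [23] | restricted eigenvalues | $\widetilde O(np)$ |
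| Interior point [5] | none | $\widetilde O(np+n^{2.5})$ |
| SHORE | Gaussian noise | $\widetilde O(np+D^{2.5})$ |

*Table 1. Upper bounds for $n\le p$. The first three rows hide constants that depend on the instance.*

The two parts of SHORE are known: the sketched step comes from [17], and continuation in $\lambda$ is standard [23]. The new ingredient is the bound on the geometry of the objective, chiefly Lemma 3.2.

Section 2 presents the algorithm and Section 3 its complexity. Section 4 gives examples, and Section 5 treats support recovery and optimality. Appendix A states the published theorems we use. Appendix B contains the proofs.

## 2 The Proposed Algorithm

SHORE minimizes a sequence of surrogate functions. The outer-loop lowers the weight of the penalty towards $\lambda$. The inner-loop solves a regression problem with $m$ rows and never accesses $X$.

### 2.1 Design of Surrogate Functions

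For $t\ge0$, put

$$F_t(\beta)=\frac1{2n}\|y-X\beta\|^2+(1+t)\lambda P(\beta).$$

We draw one random matrix $S\in\mathbb R^{m\times n}$ and store $SX$. There are two options.

- A *Gaussian sketch* has independent $N(0,1/m)$ entries. Forming $SX$ takes $m$ products.
- A *Hadamard sketch* pads with zeros to a power of two, applies random signs and the Walsh–Hadamard transform, and samples $m$ coordinates independently and uniformly. It is scaled so that $\mathbb E S'S=I$. Forming $SX$ takes $O(np\log n)$ operations when $m\le n$.

Given $\beta^{(k-1)}$, let $c_k=X'(y-X\beta^{(k-1)})$. The $k$-th surrogate is

$$Q_k(\beta)=-\frac1n\langle c_k,\beta\rangle+\frac1{2n}\|SX(\beta-\beta^{(k-1)})\|^2+(1+t_k)\lambda P(\beta).\tag{2}$$

If $S=I$, it equals $F_{t_k}$ up to a constant.

### 2.2 Design of Outer-loops

Fix any $\sigma_0\in(0,\sigma]$. A crude value suffices, since it affects the number of outer-loops only through a logarithm. Let $t_0$ be the least power of two that is at least $\max(1,\|y\|/\sigma_0)$, and set $t_k=t_02^{-k}$.

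We stop at $t_K=\tau=2^{-J}$, where $J\ge1$ is a prescribed integer. Thus $K=J+\log_2t_0$. The steps with $t_k\ge1$ form the warm-up stage, and the others form the after-warm-up stage.

### 2.3 Design of Inner-loops

The compact set $\mathcal B=\{\beta:\lambda P(\beta)\le F(0)\}$ contains $\widehat\beta$. The inner-loop may use any solver that returns a point $\beta^{(k)}\in\mathbb R^p$ with

$$Q_k(\beta^{(k)})\le\min_{\mathcal B}Q_k+\sigma_0^2t_k/n.\tag{3}$$

### 2.4 Summary of the Proposed SHORE Algorithm

> **Algorithm 1.** Input: $X,y,\lambda,P,\sigma_0,m,J$.
>
> 1. Draw $S$, form $SX$, and set $\beta^{(0)}=0$.
> 2. *Outer-loop:* for $k=1,\dots,K$,
>    - compute $c_k$ in one pass;
>    - *inner-loop:* find $\beta^{(k)}$ satisfying (3).
> 3. Return $\beta^{(K)}$.

With a Gaussian sketch, the algorithm uses $K+1$ passes and $m+2K$ products.

## 3 Order of Complexity of the SHORE Algorithm

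We measure errors in units of the noise:

$$z(\beta)=\frac{X(\beta-\widehat\beta)}{\sigma},\qquad H_t(\beta)=\frac n{\sigma^2}\big(F_t(\beta)-F_t(\widehat\beta)\big).$$

For $g\sim N(0,I_n)$ independent of the data, define

$$W(s,t)=\mathbb E_g\sup_\beta\big\{s\langle g,z(\beta)\rangle-H_t(\beta)\big\}.$$

This function is convex and even in $s$, hence nondecreasing for $s\ge0$. Also $W(0,t)=-\min H_t$.

A bound of the form $W(s,t)\le Cds^2$ says that a sublevel set of $F_t$ behaves under sketching like a set of dimension $d$. We prove such a bound in each stage, and then show that it drives the algorithm.

First, we treat the warm-up stage.

**Lemma 3.1 (Warm-up stage).** Let $\ell\ge1$. With probability at least $1-2e^{-\ell}$, for all $t>0$,

$$W(t,t)\le5(D+\ell)\max(t,t^2).$$

*Proof.* See B.2.

For small $t$, this bound alone would require about $D/t$ rows. Our second lemma removes the factor $1/t$ by raising $s$ from $t$ to the order of $\sqrt t$.

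**Lemma 3.2 (After-warm-up stage).** Fix $t\in(0,1]$ and $\ell\ge1$. With probability at least $1-e^{-\ell}$,

$$W(\sqrt t/2,\,t)\le W(0,t)+\tfrac32(D+\ell)\,t.$$

*Proof.* See B.3.

Third, we analyze the iteration for a fixed response. Write $\rho_k=\max(t_k,\sqrt{t_k})$.

**Lemma 3.3 (Outer-loops).** Fix $y$ and $d,L\ge1$. Suppose that $W(\rho_k/2,t_k)\le d\rho_k^2$ for $0\le k\le K$, and that

$$m\ge C(d+L)\ \ \text{(Gaussian)},\qquad\text{or}\qquad m\ge Cd\,(L\log 2n)^4\ \ \text{(Hadamard)}.\tag{4}$$

Then, with probability at least $1-2Ke^{-L}$ over $S$, every $k\le K$ satisfies

$$H_{t_k}(\beta^{(k)})\le2d\rho_k^2,\qquad\|z(\beta^{(k)})\|\le4\rho_k\sqrt d.$$

*Proof.* See B.4.

The three lemmas combine into our main result.

**Theorem 3.4 (Main theorem).** Fix any $X,\mu,\sigma,\lambda,P$ as in Section 1.1, any $\sigma_0\le\sigma$, $J\ge1$ and $\delta\in(0,1)$. Put

$$d=7\big(D+\log(5J/\delta)\big),\qquad L=\log(5K/\delta).$$

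The sketch size $m$ may depend on $y$. Outside an event of probability at most $\delta$ over $(w,S)$, if $m$ satisfies (4), then

$$F(\beta^{(k)})-F(\widehat\beta)\le\frac{8\sigma^2d}{n}\max(t_k,t_k^2),\qquad k=1,\dots,K.$$

In particular, the output has precision $8\sigma^2d\,2^{-J}/n$.

*Proof.* See B.5.

Thus a Gaussian sketch with $O(D+\log(K/\delta))$ rows suffices, and the number of outer-loops needed for precision $\epsilon$ is

$$O\Big(\log\big(2+\|y\|/\sigma_0\big)+\log\big(2+\sigma^2d/(n\epsilon)\big)\Big).$$

The matrix, the penalty and $\lambda$ enter these bounds only through $D$.

## 4 Examples

Theorem 3.4 turns statistical guarantees into computational ones. Here are three ways to bound $D$.

**Proposition 4.1.**

(a) For every penalty, $\mathbb ED\le2(R+\mathrm{df})+1$, where $R=\mathbb E\|X\widehat\beta-\mu\|^2/\sigma^2$.

(b) For the Lasso and $\ell\ge1$, with probability at least $1-2e^{-\ell}$,
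$$D\le C\log(2p)\,\|X\widehat\beta-\mu\|^2/\sigma^2+\ell.$$

(c) Let $P$ be a norm with dual norm $P^\circ$, and let $\mu=X\beta^*$. If $n\lambda\ge2P^\circ(X'w)$, then $D\le2n\lambda P(\beta^*)/\sigma^2$.

*Proof.* See B.6.

For the Lasso, $\mathrm{df}$ is the expected rank of the active columns [22]. Part (b) shows that the prediction error alone controls the sketch size. Next we count all operations, including those of the inner-loops.

**Corollary 4.2 (Operations for the Lasso).** Given $\sigma,\epsilon,\delta$ and a number $\bar D\ge1$, SHORE can be implemented for the Lasso in $\widetilde O(np+\bar D^{2.5})$ operations. Outside an event of probability $\delta$, it returns a point of precision $\epsilon$ whenever $D\le\bar D$.

*Proof.* See B.7.

**Example 4.3.** Let $\mu=X\beta^*$, let every column satisfy $\|X_j\|^2\le n$, and take $\lambda=2\sigma\sqrt{2\log(2p/\delta)/n}$. By a union bound, the hypothesis of Proposition 4.1(c) holds with probability at least $1-\delta$. Hence

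$$D\le4\sqrt{2n\log(2p/\delta)}\;\|\beta^*\|_1/\sigma.$$

If $p\ge n$ and $\|\beta^*\|_1\le\sigma n^{0.3}$, the total cost is $\widetilde O(np)$. This is the near-quadratic cost sought in [25], now valid as $\epsilon\to0$.

## 5 Discussion

### 5.1 Support Recovery without Conditions on the Model Matrix

Zhao and Huo suggested stopping the homotopy early and then running a regression on the support found. For SHORE this works with every $X$. It needs no uniqueness of the solution, no lower bound on its nonzero coefficients, and no bound on a condition number.

**Proposition 5.1.** Consider the Lasso with a Gaussian sketch and $m\le n$. Let each $\beta^{(k)}$ be an extreme point of the set of exact minimizers of $Q_k$ over $\mathbb R^p$. Outside an event of probability $3\delta$, the following holds. If $m$ is as in Theorem 3.4 and

$$J\ge C\big(m\log(2p)+\log(nt_0/\delta)\big),$$

then these iterates exist. Moreover, if $A$ is the support of $\beta^{(K)}$ and $\varsigma$ its vector of signs, then

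$$\beta_A=(X_A'X_A)^{-1}(X_A'y-n\lambda\varsigma),\qquad\beta_{A^c}=0\tag{5}$$

is an exact Lasso solution with support $A$ and signs $\varsigma$.

*Proof.* See B.8.

An exact solution therefore takes $O(m\log(2p)+\log(nt_0/\delta))$ products.

### 5.2 The Need for the Statistical Term and for the Noise

**Proposition 5.2.** Let $n=p$, $\mu=0$, $\sigma=1$ and $\lambda=\epsilon=n^{-9}$. Let $X$ have independent $N(0,1)$ entries, independent of $w$. Then $D\le4n$ with probability $1-o(1)$. Every randomized algorithm that accesses $X$ through at most $n-2$ products reaches precision $\epsilon$ with probability $o(1)$.

*Proof.* See B.9.

So no general bound of the form $o(D)+\mathrm{polylog}(1/\epsilon)$ holds for the number of products. Padding with zero rows and columns, and rescaling $\lambda$ and $\epsilon$, embeds this example in larger dimensions without changing $D$.

The randomness of $w$ is also essential. Any response can be written as $y=\mu+w$ with $\mu=X\widehat\beta$, which makes $D=0$. By Proposition 5.2, Theorem 3.4 therefore has no version for arbitrary deterministic $w$. Our proof uses the Gaussian law, and we do not treat other noise distributions.

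## Appendix A: Important Theorems

For a bounded set $T\subset\mathbb R^n$, let $\omega(T)=\mathbb E\sup_{u\in T}\langle g,u\rangle$ be its Gaussian width.

**Theorem A.1 (Sketching [12, 16]).** Let $T$ contain $0$ and lie in the ball of radius $a$ about $0$. Let $\eta\in(0,1)$ and $L\ge1$. With probability at least $1-2e^{-L}$,

$$\sup_{u\in T}\big|\|Su\|^2-\|u\|^2\big|\le\eta a^2.$$

This holds for a Gaussian sketch if $m\ge C\eta^{-2}(\omega(T)^2/a^2+L)$. It holds for a Hadamard sketch if $m\ge C\eta^{-2}(1+\omega(T)^2/a^2)(L\log2n)^4$.

**Theorem A.2 (Transportation [20]).** Let $\gamma=N(0,I_n)$ and $\gamma(E)>0$. There is a coupling of $g\sim\gamma$ and $g_E\sim\gamma(\cdot\mid E)$ with $\mathbb E\|g-g_E\|^2\le2\log(1/\gamma(E))$.

**Theorem A.3 (Linear programming [5]).** Consider a feasible linear program with $N_1$ variables in $[0,1]$, $N_2$ independent equality constraints, and data bounded by $M$. With high probability, one can find a point of the box that meets each equation within $\eta$ and has value at most the optimum plus $\eta$. This takes $(N_1N_2+N_2^{2.5})\,\mathrm{polylog}(N_1,M,1/\eta)$ operations.

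**Theorem A.4 (Least singular value [19]).** An $n\times n$ matrix with independent $N(0,1)$ entries satisfies $\Pr(\sigma_{\min}\le\eta)\le C\eta\sqrt n$.

## Appendix B: Proofs

### B.1 Notation and a Change of Variables

Put $\xi=w/\sigma$ and

$$f(v)=\frac{n\lambda}{\sigma^2}\min\{P(\beta):X\beta=\mu+\sigma v\},$$

with value $+\infty$ when the constraint is infeasible. Since $P$ has compact sublevel sets, $f$ is closed, proper and convex. Let

$$\Psi(x)=\max_v\{\langle x,v\rangle-\tfrac12\|v\|^2-f(v)\},\qquad\pi=\nabla\Psi=\mathrm{prox}_f.$$

The function $\Psi$ is convex. Every proximal map is firmly nonexpansive, that is, $\|\pi(x)-\pi(x')\|^2\le\langle x-x',\pi(x)-\pi(x')\rangle$.

The normalized fit $\hat v=(X\widehat\beta-\mu)/\sigma$ equals $\pi(\xi)$. Therefore

$$D=\|\hat v\|^2+\langle\xi,\hat v\rangle_+,\qquad r:=\xi-\hat v\in\partial f(\hat v).$$

Minimizing over all $\beta$ with a given fit shows that $W(s,t)=\mathbb E_g\sup_v\{s\langle g,v-\hat v\rangle-h_t(v)\}$, where

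$$h_t(v)=\tfrac12\|\xi-v\|^2-\tfrac12\|\xi-\hat v\|^2+(1+t)\big(f(v)-f(\hat v)\big).$$

The next lemma is a consequence of the classical change of variables formula for Gaussian measure; compare [18].

**Lemma B.1.** Let $u:\mathbb R^n\to\mathbb R^n$ be a fixed 1-Lipschitz gradient of a convex function. With probability at least $1-e^{-\ell}$,

$$(\log2)\operatorname{div}u(\xi)\le\langle\xi,u(\xi)\rangle+\tfrac12\|u(\xi)\|^2+\ell.$$

*Proof.* The map $x\mapsto x+u(x)$ is Lipschitz and injective. Almost everywhere, $\nabla u$ is symmetric with eigenvalues in $[0,1]$. Since $1+a\ge2^a$ on $[0,1]$, we have $\det(I+\nabla u)\ge2^{\operatorname{div}u}$. With $\varphi$ the standard Gaussian density, the area formula gives

$$1\ge\int\varphi(x+u(x))\det(I+\nabla u(x))\,dx\ge\mathbb E\exp\big\{(\log2)\operatorname{div}u(\xi)-\langle\xi,u(\xi)\rangle-\tfrac12\|u(\xi)\|^2\big\}.$$

Markov's inequality completes the proof. ∎

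### B.2 Proof of Lemma 3.1

We compare the data with a fresh sample, in the spirit of Chatterjee [8]. Strong convexity of $h_0$ gives

$$h_t(v)\ge\tfrac12\|v-\hat v\|^2+t\big(f(v)-f(\hat v)\big).$$

Let $v'=\pi(g)$. Since $g-v'\in\partial f(v')$, every $v$ satisfies

$$\langle g,v\rangle-f(v)\le\Psi(g)-\tfrac12\|v'\|^2+\langle v',v\rangle.$$

Add $f(\hat v)=\langle\xi,\hat v\rangle-\frac12\|\hat v\|^2-\Psi(\xi)$, and drop the resulting term $-\frac12\|v'-\hat v\|^2$. This yields

$$\langle g,v\rangle-f(v)+f(\hat v)\le\Psi(g)-\Psi(\xi)+\langle\xi,\hat v\rangle+\langle v',v-\hat v\rangle.$$

Multiply by $t$, subtract $\frac12\|v-\hat v\|^2$, and maximize over $v$. Because $\mathbb E_g\langle g,\hat v\rangle=0$ and $\mathbb E\|v'\|^2=R$,

$$W(t,t)\le t\big(\mathbb E\Psi(g)-\Psi(\xi)+\langle\xi,\hat v\rangle\big)+\tfrac12t^2R.\tag{6}$$

It remains to replace the expectations by realized values. We use the transportation argument of [4]. If $\gamma(E)>e^{-\ell}$, Theorem A.2 gives a coupling with $\mathbb E\|g-g_E\|^2\le2\ell$. By convexity of $\Psi$ and the Lipschitz property of $\pi$,

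$$\mathbb E\Psi(g)-\mathbb E\Psi(g_E)\le\mathbb E\langle\pi(g),g-g_E\rangle\le\sqrt{2R\ell},\qquad\sqrt R\le\big(\mathbb E\|\pi(g_E)\|^2\big)^{1/2}+\sqrt{2\ell}.$$

Hence each of the events

$$\{\Psi(\xi)<\mathbb E\Psi(g)-\sqrt{2R\ell}\},\qquad\{\|\hat v\|<\sqrt R-\sqrt{2\ell}\}$$

has probability at most $e^{-\ell}$. Outside them, $R\le2D+4\ell$ and $\sqrt{2R\ell}\le R/2+\ell\le D+3\ell$. So (6) is at most $t(2D+3\ell)+t^2(D+2\ell)$ for all $t>0$. ∎

### B.3 Proof of Lemma 3.2

Let $s=\sqrt t/2$ and define

$$v_g=\mathrm{prox}_{(1+t)f}(\xi+sg),\qquad u(x)=\mathbb E_g\,\mathrm{prox}_{(1+t)f}(x+sg),\qquad\nu=\operatorname{div}u(\xi).$$

The map $u$ is deterministic and smooth, and it satisfies the hypothesis of Lemma B.1. Gaussian integration by parts gives $\mathbb E_g\langle g,v_g\rangle=s\nu$. The supremum defining $W(s,t)$ is attained at $v_g$, and $-h_t(v_g)\le W(0,t)$. Thus

$$W(s,t)\le s^2\nu+W(0,t).\tag{7}$$

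We now bound $\nu$. Since $(1+t)r\in(1+t)\partial f(\hat v)$, we have

$$\hat v=\mathrm{prox}_{(1+t)f}(\xi+tr).$$

Firm nonexpansiveness gives $\|v_g-\hat v\|^2\le\langle sg-tr,\,v_g-\hat v\rangle$. Put $e=u(\xi)-\hat v$. Averaging over $g$ and applying Jensen's inequality yields $\|e\|^2\le s^2\nu-t\langle r,e\rangle$. As $s^2=t/4$ and $t\le1$,

$$\langle r,e\rangle\le\nu/4-\|e\|^2.$$

This is the step that uses the inflated penalty. Substituting $\xi=r+\hat v$ and $u(\xi)=\hat v+e$, we obtain

$$\begin{aligned}\langle\xi,u(\xi)\rangle+\tfrac12\|u(\xi)\|^2&=\langle\xi,\hat v\rangle+\tfrac12\|\hat v\|^2+\langle r,e\rangle+2\langle\hat v,e\rangle+\tfrac12\|e\|^2\\&\le\langle\xi,\hat v\rangle+\tfrac12\|\hat v\|^2+\nu/4+2\langle\hat v,e\rangle-\tfrac12\|e\|^2\\&\le\tfrac52D+\nu/4.\end{aligned}$$

By Lemma B.1, with probability at least $1-e^{-\ell}$,

$$(\log2-\tfrac14)\,\nu\le\tfrac52D+\ell.$$

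Hence $\nu\le6(D+\ell)$, and (7) gives the claim. ∎

### B.4 Proof of Lemma 3.3

Put $\Delta_k=d\rho_k^2$, so that $\Delta_{k-1}\le4\Delta_k$, and let

$$T_k=\{z(\beta):H_{t_k}(\beta)\le2\Delta_k\}.$$

These sets contain $0$ and do not depend on $S$.

*Radius.* By monotonicity of $W$ in $s$, we have $H_{t_k}\ge-\Delta_k$. The function $H_{t_k}-\frac12\|z\|^2$ is convex and vanishes at $\widehat\beta$. Therefore

$$-\Delta_k\le H_{t_k}\big(\tfrac12(\beta+\widehat\beta)\big)\le\tfrac12H_{t_k}(\beta)-\tfrac18\|z(\beta)\|^2.$$

So $T_k$ has radius at most $4\sqrt{\Delta_k}$.

*Width.* The hypothesis on $W$ gives $(\rho_k/2)\,\omega(T_k)\le3\Delta_k$, that is, $\omega(T_k)\le6\sqrt{d\Delta_k}$.

*Sketch.* The difference set $T_k-T_{k-1}$ has radius at most $12\sqrt{\Delta_k}$ and width at most $18\sqrt{d\Delta_k}$. Write $\psi(u)=\|Su\|^2-\|u\|^2$. Apply Theorem A.1 with $\eta=1/288$ and take a union bound. With probability at least $1-2Ke^{-L}$,

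$$|\psi(u)|\le\Delta_k/2\qquad\text{for all }u\in T_k-T_{k-1}\text{ and }1\le k\le K.\tag{8}$$

*Induction.* We show that (8) implies $H_{t_k}(\beta^{(k)})\le2\Delta_k$ for every $k$. For $k=0$,

$$H_{t_0}(0)\le\|y\|^2/(2\sigma^2)\le t_0^2/2\le2\Delta_0.$$

Assume the claim for $k-1$, so that $z_-=z(\beta^{(k-1)})\in T_{k-1}$. Let $G(\beta)=(n/\sigma^2)(Q_k(\beta)-Q_k(\widehat\beta))$. By (2),

$$G(\beta)=H_{t_k}(\beta)+\tfrac12\psi(z(\beta)-z_-)-\tfrac12\psi(-z_-).$$

By (8), every $\beta$ with $H_{t_k}(\beta)=2\Delta_k$ has $G(\beta)\ge\frac32\Delta_k$. We claim that

$$G(\beta)\le\Delta_k\quad\Longrightarrow\quad H_{t_k}(\beta)\le2\Delta_k.\tag{9}$$

Suppose $G(\beta)\le\Delta_k$ but $H_{t_k}(\beta)>2\Delta_k$. On the segment from $\widehat\beta$ to $\beta$, the closed convex function $H_{t_k}$ is finite, hence continuous. So it takes the value $2\Delta_k$ somewhere on the segment. But convexity gives $G\le\Delta_k$ on the whole segment, a contradiction.

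Finally, (3) gives $G(\beta^{(k)})\le t_k\le\Delta_k$, and (9) completes the induction. The bound on $\|z(\beta^{(k)})\|$ follows from the radius of $T_k$. ∎

### B.5 Proof of Theorem 3.4

Take $\ell=\log(5J/\delta)$. Apply Lemma 3.1, and apply Lemma 3.2 at $t=2^{-1},\dots,2^{-J}$. The total failure probability is at most $(J+2)e^{-\ell}\le3\delta/5$. Outside this event there are two cases.

- If $t_k\ge1$, then $W(\rho_k/2,t_k)\le W(t_k,t_k)\le5(D+\ell)\rho_k^2$.
- If $t_k<1$, then $W(\rho_k/2,t_k)\le W(t_k,t_k)+\frac32(D+\ell)t_k\le7(D+\ell)\rho_k^2$.

So the hypothesis of Lemma 3.3 holds with $d=7(D+\ell)$. Conditionally on $y$, its conclusion fails with probability at most $2Ke^{-L}=2\delta/5$.

Since $H_t$ is affine in $t$ and $t_{k-1}=2t_k$,

$$H_0(\beta^{(k)})=2H_{t_k}(\beta^{(k)})-H_{t_{k-1}}(\beta^{(k)})\le4\Delta_k+\Delta_{k-1}\le8\Delta_k.$$

Multiplying by $\sigma^2/n$ proves the theorem. ∎

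### B.6 Proof of Proposition 4.1

(a) Let $v_0=\pi(0)$. Then $\langle\xi,\hat v-v_0\rangle\ge\|\hat v-v_0\|^2\ge0$, and the left side has mean $\mathrm{df}$. It follows that

$$\mathbb E\langle\xi,\hat v\rangle_+\le\mathrm{df}+\|v_0\|,\qquad\|v_0\|\le\sqrt R+\sqrt{\mathrm{df}}.$$

Now use $\sqrt x\le x+1/4$.

(b) Consider pairs $(A,\varsigma)$ in which $X_A$ has independent columns and $\varsigma\in\{\pm1\}^A$. The empty set is allowed. The vector (5) is a Lasso solution when

$$\varsigma_j\beta_j\ge0\ \ (j\in A),\qquad|X_j'(y-X\beta)|\le n\lambda\ \ (j\notin A).\tag{10}$$

These are at most $2p$ affine inequalities in $y$. Call their solution set the *cell* of $(A,\varsigma)$.

The cells cover $\mathbb R^n$. Indeed, take an extreme point of the compact set of Lasso solutions, with support $A$. If $X_A$ had a nonzero null vector, $F$ would be locally affine along it, hence locally constant, contradicting extremality. The optimality conditions then give (5) and (10).

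Almost surely, $y$ lies in the interior of a cell. There the Jacobian of $\pi$ is the projector onto the columns of $X_A$, so $\operatorname{div}\pi(\xi)=|A|$. Lemma B.1 gives $|A|+1\le C(D+\ell)$ with probability at least $1-e^{-\ell}$.

Let $\Pi_A$ be the projector onto the span of $\mu$ and the columns of $X_A$. Gaussian concentration and a union bound show that, with probability at least $1-e^{-\ell}$, all sets $A$ satisfy

$$\|\Pi_A\xi\|\le\sqrt{|A|+1}+\sqrt{2\ell+2(|A|+1)\log(2p)}.$$

Since $\hat v$ lies in the range of $\Pi_A$,

$$D\le\|\hat v\|^2+\|\hat v\|\sqrt{C\log(2p)(D+\ell)}\le C\log(2p)\|\hat v\|^2+\tfrac12(D+\ell).$$

Rearranging proves (b).

(c) This is the usual basic inequality [7]. With $e=X(\widehat\beta-\beta^*)$, optimality and the hypothesis give

$$\|e\|^2\le\langle w,e\rangle+n\lambda\big(P(\beta^*)-P(\widehat\beta)\big),\qquad2\langle w,e\rangle_+\le n\lambda\big(P(\beta^*)+P(\widehat\beta)\big).$$

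Together they yield $\sigma^2D\le2n\lambda P(\beta^*)$. ∎

### B.7 Proof of Corollary 4.2

Apply Theorem 3.4 with failure probability $\delta/2$ and $\sigma_0=\sigma$. When $D\le\bar D$, it suffices to take $J,K=\widetilde O(1)$ and a Hadamard sketch with $m=\widetilde O(\bar D)$. If this $m$ exceeds $n$, use $S=I$, for which (8) is trivial. Forming $SX$ and all the $c_k$ takes $\widetilde O(np)$ operations.

We reduce each inner problem to a linear program, using the sawtooth expansion of the square from [24]. The set $\mathcal B$ lies in the box $\|\beta\|_\infty\le B=\|y\|^2/(2n\lambda)$. Write $\beta=B(\beta^+-\beta^-)$ with $\beta^\pm\in[0,1]^p$, and replace $\|\beta\|_1$ by $B\sum_j(\beta_j^++\beta_j^-)$.

For a polynomially bounded $M$, each coordinate of $SX(\beta-\beta^{(k-1)})$ can be written as $M(2x_0-1)$ with $x_0\in[0,1]$. Its square is $M^2(1-4q(x_0))$, where $q(x)=x(1-x)$.

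The function $x+q(x)$ is increasing and 2-Lipschitz on $[0,1]$. Hence, for $x,x'\in[0,1]$ and $\eta\ge0$,

$$x'\le\min(2x,2-2x)+\eta\quad\Longrightarrow\quad\tfrac14\big(x'+q(x')\big)\le q(x)+\eta/2.$$

Equality holds when $\eta=0$ and $x'=\min(2x,2-2x)$.

Introduce $x_1,\dots,x_N\in[0,1]$ with $x_j\le\min(2x_{j-1},2-2x_{j-1})$, and replace $q(x_0)$ by $\sum_{j=1}^N4^{-j}x_j$. If the constraints hold within $\eta$, this sum is at most $q(x_0)+\eta$. If they hold with equality, it is at least $q(x_0)-4^{-N}$.

After adding rescaled slack variables, we have a linear program with $O(p+mN)$ variables in $[0,1]$ and $O(mN)$ independent equations. An $\eta$-accurate solution minimizes $Q_k$ over the box up to a polynomial multiple of $\eta+4^{-N}$. So (3) is met with $N$ and $\log(1/\eta)$ both $\widetilde O(1)$.

By Theorem A.3, each inner-loop costs $\widetilde O(pm+m^{2.5})$. Repeating it $O(\log(2K/\delta))$ times and keeping the smallest value of $Q_k$ makes the total failure probability of the inner-loops at most $\delta/2$. ∎

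### B.8 Proof of Proposition 5.1

Work on the event used in B.5. By (9), the set $\{Q_k\le Q_k(\widehat\beta)\}$ is compact at each step, so the iterates exist. The extremality argument of B.6, applied to $Q_K$, shows that $SX_A$ has independent columns. Hence $|A|\le m$, and $X_A$ has independent columns too.

The last iterate is an exact Lasso solution for a nearby response. Put $b=X(\beta^{(K)}-\beta^{(K-1)})$ and

$$\tilde r=\frac{y-X\beta^{(K)}+(I-S'S)b}{1+\tau},\qquad\tilde y=X\beta^{(K)}+\tilde r.$$

The optimality condition for $Q_K$ reads $X'\tilde r\in n\lambda\,\partial\|\beta^{(K)}\|_1$. Thus $\tilde y$ lies in the cell of $(A,\varsigma)$.

Lemma 3.3 gives $\|b\|\le12\sigma\sqrt{d\tau}$ and $\|y-X\beta^{(K)}\|\le\|y\|+4\sigma\sqrt{d\tau}$. Since $m\ge L$, the standard bound on the norm of a Gaussian matrix gives $\|S\|^2\le Cn/m$ with probability at least $1-\delta$. Using $d\le m\le n$ and $\|y\|\le\sigma t_0$, we obtain

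$$\|\tilde y-y\|\le\|I-S'S\|\,\|b\|+\tau\|y-X\beta^{(K)}\|\le C\sigma nt_0\sqrt\tau\le\sigma\delta(4p)^{-(m+1)}.$$

The last step uses the assumption on $J$.

The cells with $|A|=k$ are defined by at most $(2p)^{k+1}$ hyperplanes, none of which depends on $y$. The probability that $y$ lies within $\sigma\eta$ of a fixed hyperplane is at most $\eta$. So with probability at least $1-\delta$, for every $k$, the point $y$ is farther than $\sigma\delta(4p)^{-(k+1)}$ from all these hyperplanes.

On this event, $y$ strictly satisfies each nonconstant inequality in (10), because $\tilde y$ satisfies it. The constant inequalities hold at $\tilde y$, hence everywhere. The inequalities $\varsigma_j\beta_j\ge0$ are nonconstant, so (5) is a Lasso solution with support $A$ and signs $\varsigma$. ∎

### B.9 Proof of Proposition 5.2

The idea of hiding a small singular value in the unqueried part of a Gaussian matrix comes from [6].

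Since $\|X\widehat\beta\|\le\|w\|$, we have $D\le2\|w\|^2\le4n$ with probability $1-o(1)$. By Theorem A.4, also $\|X^{-1}y\|_1\le n^2$ with probability $1-o(1)$. In that case, an output $\tilde\beta$ of precision $\epsilon$ has $F(\tilde\beta)\le2\lambda n^2$. This implies the event

$$E=\{\|\tilde\beta\|\le2n^2,\ \|y-X\tilde\beta\|\le\eta\},\qquad\eta=2n^{-3}.$$

It suffices to show that $\Pr(E)=o(1)$.

Let the algorithm make the extra product $X\tilde\beta$. Then $E$ is determined by the transcript, which consists of $y$, the random seed and at most $n-1$ products. Let $V$ and $U$ be the spans of the vectors multiplied by $X$ and by $X'$. Choose from the transcript a unit vector $v$ orthogonal to $V+X'U$.

By successive Gaussian conditioning, given the transcript, $X$ equals a known matrix plus $\Pi_{U^\perp}Z\,\Pi_{V^\perp}$, where $Z$ is a fresh standard Gaussian matrix. The known part annihilates $v$. So $Xv$ is conditionally a centered Gaussian vector with covariance $\Pi_{U^\perp}$, independent of $X(I-vv')$.

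Choose a unit vector $u$, depending only on $X(I-vv')$, with $u'X(I-vv')=0$. Then $\sigma_{\min}(X)\le|u'Xv|$. Given the transcript and $u$, the variable $u'Xv$ is centered Gaussian with variance at most one. Therefore

$$\Pr\big(E\cap\{\sigma_{\min}(X)\le\eta\}\big)\ge\Pr(E)\,\eta/2.$$

On this intersection, the last left singular vector $u_{\min}$ of $X$ satisfies $|\langle u_{\min},y\rangle|\le\eta+2n^2\eta$. Since $y$ is independent of $X$, Theorem A.4 bounds the probability of the intersection by $C\eta\sqrt n\cdot3n^2\eta$. Hence $\Pr(E)\le Cn^{5/2}\eta=o(1)$. ∎
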